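\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cl}{\mathbf{c}}

\title{A Counting Proof of the Multiplicative Bounds for\\ Truncated Max-of-Convex Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated max-of-convex models (TMCM) are high-order random fields in which a clique pays a truncated convex distance for each of its $m$ outermost pairs of labels. Pansari and Kumar gave a range expansion algorithm for TMCM. Its multiplicative bound is $O(mC)$ for the linear distance and, when $m=1$, $O(C\sqrt M)$ for the quadratic distance. Here $C$ is the largest clique size and $M$ is the truncation factor. We derive these bounds together from two short counts of label intervals: one over the variables of a clique, and one over its two extreme labels. The argument needs no comparison between the spread of a clique and the parameters of the algorithm, and uses no external theorem. It also improves the bounds to $2C$ and $O(C+m\sqrt M)$ respectively, for every $m$.
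\end{abstract}

\section{Introduction}

Truncated max-of-convex models (TMCM), introduced by Pansari and Kumar~\cite{pk}, extend truncated convex smoothness priors from pairs of variables to cliques of any size. Their energy is minimized approximately by range expansion, which repeatedly offers all the variables an interval of $h'$ consecutive labels. The main theoretical result of~\cite{pk}, its Propositions 3--5, bounds the energy of the output. The following table compares those bounds with the ones proved here.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Model & $h'$ & Bound in~\cite{pk} & This paper\\
\hline
Linear, $m=1$ & $M$ & $O(C)$ & $\max\{3C/2,\,4\}$\\
Linear, any $m$ & $M$ & $O(mC)$ & $2C$\\
Quadratic, $m=1$ & $\sqrt M$ & $O(C\sqrt M)$ & $\max\{3C/2,\,1+3\sqrt M\}$\\
Quadratic, any $m$ & $\sqrt M$ & none & $\max\{2C,\,m(1+3\sqrt M)\}$\\
\hline
\end{tabular}
\end{center}

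The difficulty lies in adding up what one clique is charged over all the intervals. Let $D$ be the difference between its largest and smallest optimal labels, and let $d$ be the convex distance. The analysis in~\cite{pk} distinguishes three regimes of $D$. It evaluates the total in terms of all the gaps between consecutive labels, minimizes a sum of squares, and maximizes the resulting quadratic. The three regimes are then revisited for $m>1$, and the quadratic distance is referred to a theorem of Chekuri et al.~\cite{cknz}.

All of these steps can be dropped. The total has to be compared with $\min\{M,d(D)\}$, so it is enough to bound it once by a multiple of $M$ and once by a multiple of $d(D)$. The first bound holds because each label lies in only $h'$ intervals. The second holds because an interval that splits the clique has an endpoint between the two extreme labels. Both are valid for every $D$, $h'$, $m$ and convex $d$.

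One point needs care. For $m>1$, the function minimized by a move in~\cite{pk} depends on a tie-breaking rule that is left open. We resolve the ties so that this function overestimates the energy, as it is meant to. Some such condition is necessary: Appendix~\ref{app:ties} shows that other choices admit no bound in terms of $m$ and $C$.

\section{Related Work}

Boykov et al.~\cite{bvz} analyzed the expansion algorithm by comparing a local minimum with moves that copy part of an optimal labeling. Gupta and Tardos~\cite{gt} used intervals of labels and averaged over their position, which gives a bound of $4$ for the pairwise truncated linear model. Kumar et al.~\cite{kvt} obtained $2+\sqrt2$ for that model and $O(\sqrt M)$ for the truncated quadratic one, matching the linear programming bounds of~\cite{cknz}. Kumar and Dokania~\cite{kd} extended this correspondence between moves and rounding to other pairwise models.

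The closest work is~\cite{pk}, whose model and algorithm we study. Like its authors, we take the comparison moves and the averaging from~\cite{bvz,gt,kvt}. Our first count extends the estimate that~\cite{pk} uses for $m=1$ in the regime $D\ge h'$. Our second builds on the familiar fact that randomly shifted intervals separate two labels at distance $D$ with probability at most $D/h'$. Our contribution is to show that these two estimates replace the entire computation, with no loss in the constants. For completeness we also verify the graph construction, whose ingredients come from~\cite{ish,klt,pk}.

\section{Truncated Max-of-Convex Models}

Each variable $X_a$, $a\in\mathcal V$, takes a label in $\mathbf L=\{1,\dots,h\}$. We are given an integer $m\ge1$, a truncation factor $M>0$, and a set $\mathcal C$ of cliques $\cl\subseteq\mathcal V$ with weights $\omega_\cl\ge0$. The size $c=|\cl|$ of each clique satisfies $2m\le c\le C$. The distance $d:\mathbb Z\to\mathbb R$ is even and convex, with $d(0)=0<d(1)$. In particular, it increases on the non-negative integers.

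\paragraph{Energy Function.} For a list $P$ of labels, let $g_i(P)$ be its $i$-th largest entry minus its $i$-th smallest entry. For $0\le j\le|P|/2$, put
\[
\Phi_j(P)=\sum_{i=1}^{j}\min\{d(g_i(P)),M\}.
\]
With arbitrary unary potentials $\theta_a$, the energy of a labeling $\x$ is
\[
E(\x)=\sum_{a\in\mathcal V}\theta_a(x_a)+\sum_{\cl\in\mathcal C}\theta_\cl(\x_\cl),
\qquad \theta_\cl(\x_\cl)=\omega_\cl\,\Phi_m(\x_\cl).
\]

\paragraph{Multiplicative Bound.} An algorithm has multiplicative bound $B$ if its output $\hat\x$ and an optimal labeling $\x^*$ always satisfy
\[
E(\hat\x)\le\sum_{a\in\mathcal V}\theta_a(x^*_a)+B\sum_{\cl\in\mathcal C}\theta_\cl(\x^*_\cl).
\]

\section{Optimization via Range Expansion}

Fix an integer $h'\ge1$. For $s=2-h',\dots,h$, define the \emph{window} $W_s=\{s,\dots,s+h'-1\}$. Every label lies in exactly $h'$ windows.

The algorithm maintains a labeling $\hat\x$, initialized arbitrarily, and cycles through the intervals $\mathbf I=W_s\cap\mathbf L=\{f,\dots,l\}$. A \emph{move} is a vector $\y\in(\mathbf I\cup\{0\})^{\mathcal V}$. The variable $X_a$ \emph{stays} at $\hat x_a$ if $y_a=0$, and \emph{moves} to $y_a$ otherwise. We write $\x(\y)$ for the resulting labeling. For each interval, the algorithm finds a move $\y'$ that minimizes the function $E'$ defined below, and adopts $\x(\y')$ if this strictly lowers $E$. It stops after a full cycle without change.

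\subsection{Overestimation of the Energy Function}

Given a move and a clique, pair the $i$-th smallest entry of $\y_\cl$ with the $i$-th largest, for $i=1,\dots,m$. A pair $(p,q)$ with $p\le q$ is \emph{idle} if $q=0$. Otherwise it is \emph{active}, and it costs
\begin{equation}\label{eq:delta}
\delta(p,q)=\begin{cases}d(q-p)&\text{if }p>0,\\ M+d(q-f)&\text{if }p=0.\end{cases}
\end{equation}
Writing $R_\cl(\y)$ for the total cost of the idle pairs, we set
\[
E'(\y)=\sum_{a}\theta_a(x_a(\y))+\sum_\cl\theta'_\cl(\y),\qquad
\theta'_\cl(\y)=\omega_\cl\Big(R_\cl(\y)+\sum_{(p,q)\text{ active}}\delta(p,q)\Big).
\]
Suppose that there are $e$ idle pairs, and let $S$ list the current labels of the variables of $\cl$ that stay. We allow any idle cost with
\begin{equation}\label{eq:idle}
\Phi_e(S)\le R_\cl(\y)\le\Phi_e(\hat\x_\cl).
\end{equation}
For $m=1$ the two ends of~\eqref{eq:idle} coincide, and $E'$ is the function of~\cite{pk}. For $m>1$, equation (7) of~\cite{pk} charges an idle pair the truncated distance between its two current labels, but does not say how the variables tied at $0$ are ordered. Making the idle pairs the outermost pairs of $S$ gives the lower end of~\eqref{eq:idle}.

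\begin{proposition}\label{prop:over}
Every move satisfies $E(\x(\y))\le E'(\y)$. (Proof in Appendix~\ref{app:over}.)
\end{proposition}

When the algorithm stops, $E(\hat\x)\le E(\x(\y'))\le E'(\y')$ for every interval. Hence
\begin{equation}\label{eq:stable}
E(\hat\x)\le E'(\y)\quad\text{for every interval and every move }\y.
\end{equation}
The same inequality holds if each step minimizes $E(\x(\y))$ exactly, so our bounds cover that version of the algorithm too.

\subsection{Graph Construction}

The next statement concerns efficiency only, and is not used in proving the bounds.

\begin{proposition}\label{prop:graph}
With $R_\cl(\y)=\Phi_e(\hat\x_\cl)$, the function $E'$ can be minimized by one $st$-{\sc mincut} in a graph of polynomial size. (Proof in Appendix~\ref{app:graph}.)
\end{proposition}

\subsection{Multiplicative Bounds}

Let $\hat\x$ be the output and $\x^*$ an optimal labeling. Let $\y^s$ be the move that sends $X_a$ to $x^*_a$ if $x^*_a\in W_s$, and lets it stay otherwise.

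Fix a clique $\cl$. Let $u$ and $v$ be the smallest and largest labels in $\x^*_\cl$, and let $D=v-u$. The \emph{charge} of the window $W_s$ is the cost of the active pairs of $\y^s_\cl$, together with the idle cost $R_\cl(\y^s)$ if $v\in W_s$. Let $G_\cl$ be the sum of the charges over all windows.

In each of the $h'$ windows that contain $v$, the potential $\theta'_\cl(\y^s)$ equals $\omega_\cl$ times the charge. In every other window it exceeds this by $\omega_\cl R_\cl(\y^s)$, which is at most $\theta_\cl(\hat\x_\cl)$ by~\eqref{eq:idle}. Therefore
\begin{equation}\label{eq:clique}
\sum_s\big(\theta'_\cl(\y^s)-\theta_\cl(\hat\x_\cl)\big)\le\omega_\cl G_\cl-h'\theta_\cl(\hat\x_\cl).
\end{equation}
Now sum the inequalities $0\le E'(\y^s)-E(\hat\x)$ given by~\eqref{eq:stable}. Each variable moves in exactly $h'$ windows, so it contributes $h'(\theta_a(x^*_a)-\theta_a(\hat x_a))$. Using~\eqref{eq:clique} and dividing by $h'$, we get
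\begin{equation}\label{eq:sum}
E(\hat\x)\le\sum_a\theta_a(x^*_a)+\sum_\cl\omega_\cl\,\frac{G_\cl}{h'}.
\end{equation}

It remains to estimate $G_\cl$. Put $\Delta=d(h'-1)$ and
\[
B_1=C\Big(1+\frac{\Delta}{2M}\Big)+m-1,\qquad
B_2=m\Big(1+\frac{2M+\Delta}{h'\,d(1)}\Big).
\]

\begin{lemma}\label{lem:count}
Every clique satisfies both $G_\cl/h'\le B_1M$ and $G_\cl/h'\le B_2\,d(D)$. (Proof in Appendix~\ref{app:count}.)
\end{lemma}

The first term of $\theta_\cl(\x^*_\cl)$ is $\omega_\cl\min\{d(D),M\}$. The lemma therefore gives $\omega_\cl G_\cl/h'\le\max\{B_1,B_2\}\,\theta_\cl(\x^*_\cl)$, and substituting in~\eqref{eq:sum} proves the main result.

\begin{proposition}\label{prop:main}
For every $d$, $m$ and $h'$, range expansion has multiplicative bound $\max\{B_1,B_2\}$.
\end{proposition}

\paragraph{Linear Distance.} Take $d(z)=|z|$ and $h'=\lceil M\rceil$, so that $\Delta\le M$. Then $B_1\le 3C/2+m-1$ and $B_2\le4m$. Since $m\le C/2$, both are at most $2C$. This gives Propositions 3 and 4 of~\cite{pk}.

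\paragraph{Quadratic Distance.} Take $d(z)=z^2$, $M\ge1$ and $h'=\lceil\sqrt M\rceil$, so that again $\Delta\le M$. Then $B_1\le3C/2+m-1\le 2C$ and $B_2\le m(1+3\sqrt M)$. For $m=1$ the bound is $O(C+\sqrt M)$, which implies Proposition 5 of~\cite{pk}.

\paragraph{Explicit Constants.} For the linear distance with $m=1$ and any $h'$, we have $B_1=C(1+\frac{h'-1}{2M})$ and $B_2=2+\frac{2M-1}{h'}$. These are slightly below the two terms in Lemma 3 of~\cite{pk}. Let $\lambda=(2-C+\sqrt{C^2+4})/C$ and $h'=\lceil\lambda M\rceil$. Both terms are then at most
\[
C\Big(1+\frac\lambda2\Big)=2+\frac2\lambda=\frac{C+2+\sqrt{C^2+4}}{2}.
\]
This is the constant in Appendix E of~\cite{pk}, and it equals $2+\sqrt2$ for $C=2$.

\section{Discussion}

The guarantees for range expansion on TMCM follow from one summation and two counts. The counts also separate the roles of the parameters. The clique size enters only $B_1$, and the factor $\sqrt M$ of the quadratic model enters only $B_2$, so the two need not be multiplied.

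Linear growth in $C$ is unavoidable for this algorithm. Take $m=1$ and a single clique of size $C$ and weight $1$. Allow each variable a common label at cost $M$ or a private label at cost $0$, with all these labels far apart. The common labeling has energy $CM$ and no move improves it, whereas the optimum is $M$. We have not determined whether the term $m\sqrt M$ is needed.

\appendix

\section{Proof of Proposition~\ref{prop:over}}\label{app:over}

\paragraph{Proof:} Fix a clique in which $k$ variables move, and let $P$ list its labels after the move. Exactly $t=\min\{m,k,c-k\}$ pairs have $p=0<q$, and their terms $M$ in~\eqref{eq:delta} contribute $tM$. If $t=m$, this is already at least $\Phi_m(P)$.

Suppose $t<m$. Deleting any $t$ entries of $P$ leaves a list $Q$ with $g_{t+i}(P)\le g_i(Q)$, because ranks from either end shift by at most $t$. Hence
\[
\Phi_m(P)\le tM+\Phi_{m-t}(Q).
\]
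If $t=k$, delete the variables that move. Then $\Phi_{m-t}(Q)=\Phi_e(S)\le R_\cl(\y)$. If $t=c-k$, delete those that stay. The $d$-terms in~\eqref{eq:delta} sum to $\sum_{i\le m}d(g_i(Q'))$, where $Q'$ is $Q$ with $t$ copies of $f$ added. Adding entries cannot decrease $g_i$, so this sum is at least $\Phi_{m-t}(Q)$. Either way, $\omega_\cl\Phi_m(P)\le\theta'_\cl(\y)$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:graph}}\label{app:graph}

\paragraph{Proof:} For each variable, build a path from the source through $V^a_f,\dots,V^a_l$ to the sink. Give its arcs the capacities $\theta_a(\hat x_a),\theta_a(f),\dots,\theta_a(l)$, shifted by a constant to be non-negative, and add infinite reverse arcs. Finite cuts of these paths correspond to moves, with $V^a_i$ on the source side exactly when $y_a\ge i$, and they pay the unary potentials.

Fix a clique and let $N_i=|\{a\in\cl:y_a\ge i\}|$. For $r,t\ge0$, we represent the term $r\min\{t,c-N_i,N_j\}$ with two new vertices $U$ and $U'$. Add an arc $U'\to U$ of capacity $rt$, and arcs $V^a_j\to U'$ and $U\to V^a_i$ of capacity $r$ for all $a\in\cl$. The four placements of $U,U'$ cost $r$ times $t$, $c-N_i$, $N_j$ and $c-N_i+N_j$. Merging $U$ with the sink gives $r\min\{t,N_j\}$ instead, and merging $U'$ with the source gives $r\min\{t,c-N_i\}$. It remains to write $\theta'_\cl$ as a constant plus such terms.

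Let $r_{ii}=d(1)$, and $r_{ij}=d(j-i+1)-2d(j-i)+d(j-i-1)\ge0$ for $i<j$. Telescoping gives $d(q-p)=\sum_{p<i\le j\le q}r_{ij}$. Exactly $\min\{m,c-N_i,N_j\}$ of the pairs have $p<i$ and $q\ge j$, so the $d$-terms sum to
\[
\sum_{f<i\le j\le l}r_{ij}\min\{m,c-N_i,N_j\}.
\]
Next let $k=N_f$, let $\tau_1\ge\dots\ge\tau_m$ be the terms of $\Phi_m(\hat\x_\cl)$, and put $\tau_0=M$. The rest of the cost, $M\min\{m,k,c-k\}+\sum_{i=1}^{m-k}\tau_i$, equals
\[
\Phi_m(\hat\x_\cl)-mM+M\min\{m,c-k\}+\sum_{t=1}^m(\tau_{m-t}-\tau_{m-t+1})\min\{t,k\}.
\]
Indeed, the two expressions agree at $k=0$. Both increase by $M-\tau_{m-k+1}$ from $k-1$ to $k$ when $k\le m$, and both vary as $M\min\{m,c-k\}$ afterwards. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

\paragraph{Proof:} Since $f\ge s$, an active pair $(p,q)$ in the window $W_s$ costs at most $M+d(q-s)$.

\emph{Counting by variables.} Assign each active pair to the variable $X_a$ that supplies its upper entry $q=x^*_a$. A variable receives at most one pair for each offset $x^*_a-s\in\{0,\dots,h'-1\}$. Idle pairs are charged only in the $h'$ windows that contain $v$. Each of these windows has an active pair, so its idle cost is at most $(m-1)M$. Convexity gives $d(j)+d(h'-1-j)\le\Delta$ for $0\le j<h'$, and therefore
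\[
G_\cl\le C\sum_{j=0}^{h'-1}\big(M+d(j)\big)+h'(m-1)M\le h'B_1M.
\]

\emph{Counting by endpoints.} In each of the $h'$ windows that contain $v$, a pair costs at most $d(D)$, plus $M$ if the window misses $u$. Such a window misses $u$ only when $u<s\le v$, which happens at most $D$ times. Any other window with a non-zero charge has its right endpoint in $\{u,\dots,v-1\}$. There are at most $D$ of these, and in each of them an active pair costs at most $M+\Delta$. Convexity gives $D\le d(D)/d(1)$, and therefore
\[
G_\cl\le m\big(h'd(D)+DM+D(M+\Delta)\big)\le h'B_2\,d(D).\tag*{$\blacksquare$}
\]

\section{Other Choices of $E'$ for $m>1$}\label{app:ties}

\paragraph{A Coarser Overestimate.} Property 5 of~\cite{pk} describes a flat cost of $mM$ for a clique in which some but not all variables move. Suppose that, for such cliques, this replaces $R_\cl$ and the terms $M$ in~\eqref{eq:delta}. Proposition~\ref{prop:over} is then immediate. Let the charge of a window be the whole unweighted clique cost if some variable of the clique moves, and $0$ otherwise. Inequality~\eqref{eq:clique} still holds, since $\theta_\cl\ge0$, and the count by endpoints is unchanged. A non-zero charge is at most $m(M+d(q-s))$, where $q$ is the largest entry of $\y^s_\cl$. The count by variables therefore gives $mC(1+\frac{\Delta}{2M})$ in place of $B_1$. So the $O(mC)$ bound for the linear distance holds for this choice as well.

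\paragraph{Choices That Fail.} One might instead order the staying variables by their current labels. One might also charge each idle pair the average $\Phi_m(\hat\x_\cl)/m$, as the capacities in equation (10) of~\cite{pk} suggest. Neither choice gives an overestimate, and neither has a bound depending only on $m$ and $C$.

To see this, take $d(z)=|z|$, $m=2$, $M=h'=1$, $h\ge3$, and one clique $\{X_1,\dots,X_4\}$ of weight $4$. Large unary costs forbid all labels except the following.
\begin{itemize}
\item $X_1$ takes $h-1$, and $X_2,X_3$ take $h$, at no cost.
\item $X_4$ takes $h$ at cost $3$, or any $\alpha\le h-2$ at no cost.
\item For each $\alpha\le h-2$, a further variable $Z_\alpha$ takes $h$ at cost $1$, or $\alpha$ at no cost.
\end{itemize}
Start with $X_1$ at $h-1$ and all other variables at $h$. The intervals $\{h-1\}$ and $\{h\}$ change nothing. For the interval $\{\alpha\}$, moving $X_4$ takes the clique potential from $4$ to $8$, but the two choices above predict $4$ and $6$ respectively. The minimizer of $E'$ thus moves both $X_4$ and $Z_\alpha$. The true energy changes by $4-3-1=0$, so the move is rejected, and the algorithm stops at energy $h+5$. The optimum has unary cost $3$ and clique cost $4$. Any multiplicative bound is therefore at least $(h+2)/4$.

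\end{document}
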